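# THE NOISE THRESHOLD OF CLOCKED PASSIVE QRAM UNDER LOSS AND DEPHASING IS $(\log N)^{-1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many quantum learning algorithms, including quantum transformers, assume a quantum random access memory (qRAM) that queries $N=2^n$ words at cost $\mathrm{poly}(n)$. We determine how noisy the components of such a memory may be. Our model is a clocked network of three-site gates with arbitrary wiring, which starts in the vacuum and is attached to a noiseless processor. Each excited site suffers loss or dephasing at rate $p$ per round. The cost counts rounds, excitations and active operations. First, we construct a qRAM for $k$-bit words with infidelity at most $p(n+k)n^{o(1)}$, compared with $O(pn(n+k))$ for the bucket brigade. Second, we prove that without table-dependent quantum advice, every qRAM in this model has a cost-to-fidelity ratio of at least $N^{\Omega(p)}/\mathrm{poly}(n)$, whatever error correction or table encoding it uses. The largest noise rate compatible with polylogarithmic cost is therefore $n^{-1+o(1)}$, and there is no constant threshold. If quasi-polynomially many idle sites are allowed, the least cost at $p=n^{-\alpha}$ is $\exp(n^{1-\alpha+o(1)})$ for each fixed $0<\alpha<1$.

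## 1 INTRODUCTION

Quantum algorithms for large datasets need to read those datasets in superposition. The standard tool is qRAM Giovannetti et al. (2008), and claims of exponential speedup usually charge a polylogarithmic cost for each access. An error-corrected circuit for the whole memory is far more expensive than this. A cheap memory must be passive, with nearly all of its components left unattended during a query.

The quantum vision transformer (QViT) of Anonymous shows what is at stake. It combines a fault-tolerant processor with a qRAM subject to damping noise, and it stores and reuses intermediate measurement results. Its authors extrapolate the fidelity of the memory from the law $O(pn(n+k))$, and they name qRAM as a main obstacle to their proposal. This raises two questions. Is the quadratic law necessary? Can measurement, reuse and error correction make a cheap memory work at a fixed noise rate?

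The quadratic law comes from the bucket-brigade architecture Hann et al. (2021); Chen et al. (2023). To our knowledge, it is the best previous scaling for a memory without active correction. Jain et al. (2026) recently gave a Hamiltonian construction of passive qRAM. Dalzell et al. (2025) showed how to obtain fault-tolerant queries from a reprogrammable device of fidelity $1/\mathrm{poly}(n)$. On the negative side, Jaques & Rattew (2023) proved gate-count bounds and argued that passive components must have nearly zero noise. Wang et al. (2024) derived size limits from causality. These arguments do not exclude a device that corrects errors autonomously wherever the signal passes, or one that hides the address by encoding the table.

In this work, we answer both questions for clocked devices under loss and dephasing. We first give an architecture that replaces $n(n+k)$ by $(n+k)n^{o(1)}$. We then prove a lower bound that allows arbitrary wiring, device size, table encoding, dissipation and classical computation. The two results locate the noise threshold at $n^{-1+o(1)}$. Combined with the protocol of Dalzell et al. (2025), they also give the cost above the threshold, up to a factor $n^{o(1)}$ in the exponent.

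## 2 PASSIVE MEMORY UNDER NOISE

### 2.1 MOTIVATION: NOISE AS A MEASUREMENT RECORD

Loss and dephasing act as a weak measurement of where the excitations are. The relevant quantity is the *exposure* of a query: the number of excited sites, summed over time. In the bucket brigade, $n$ routers remain excited for $\Theta(n)$ rounds on average, so the exposure is $\Theta(n^2)$. Our construction reduces this number.

The same view gives the lower bound. Suppose that all of the environment's measurement outcomes are kept. We show that they locate every excitation to within a small neighborhood. Only a small part of the device then matters in any one run, and that part is too small to hold an arbitrary table.

### 2.2 THE MODEL

For a table $f:\{0,1\}^n\to\{0,1\}^k$, a query is the unitary

$$O_f|x\rangle|z\rangle=|x\rangle|z\oplus f(x)\rangle. \tag{1}$$

An implementation has fidelity at least $F$ if, for every pure input including a reference system, its output $\rho$ and the ideal output $|\phi\rangle$ satisfy $\langle\phi|\rho|\phi\rangle\ge F$.

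A *device* is a finite set of sites of constant dimension. Each site $v$ starts in a vacuum state $|0\rangle$. We write $\hat e_v=I-|0\rangle\langle0|_v$ and $\hat E=\sum_v\hat e_v$. The device is attached to a noiseless *processor*, which holds the input and output. A classical controller of unlimited power knows $f$ and remembers all of its measurement outcomes.

**Definition 2.1 (Clocked passive memory)** *A protocol has $T\ge1$ rounds, each with three steps.*

1. ***Active operations.*** *The controller adaptively applies finitely many operations. Each is a unitary on at most three qubits or sites, or a standard-basis measurement of one.*
2. ***Passive layer.*** *The sites are partitioned into sets of size at most three. Each set undergoes a gate, which may be any channel that fixes its vacuum. The partition and gates may depend on $f$ and on the round, but not on measurement outcomes.*
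3. ***Noise of rate $p$.*** *Each site undergoes a fixed channel with one Kraus operator $(1-p)^{\hat e_v/2}$. Its other Kraus operators annihilate $|0\rangle$. Here $0<p<1$.*

*Let $\nu_t$ be the expectation of $\hat E$ after round $t$. The cost is*

$$W=T+\mathbb E[\text{number of active operations}]+\sum_{t=1}^T\nu_t. \tag{2}$$

The noise class includes amplitude damping, phase damping and their mixtures. Idle hardware and passive gates are free. Passive gates may be dissipative, so they can correct errors autonomously. The model also covers reprogramming the table between calls: one includes a separate idle device for every table that might be needed. The cost of a qRAM is its largest cost over tables and inputs.

## 3 LOW-EXPOSURE QRAM

**Theorem 3.1 (Infidelity of the low-exposure qRAM)** *For $n\ge2$ and $k\ge1$, there is a device with $N^{1+o(1)}$ qubit sites, and a number*

$$X=(n+k)\,2^{O(\sqrt{\log n})},$$

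*with the following property. For every table $f$ and every noise of rate $p$ as in Definition 2.1, a query takes at most $X$ rounds and acts on the processor as*

$$\rho\mapsto(1-p)^X\,O_f\rho O_f^\dagger+\big(1-(1-p)^X\big)\mathcal R(\rho) \tag{3}$$

*for some channel $\mathcal R$. In particular, its infidelity is at most $pX$. Its cost is at most $(n+k)n^{1+o(1)}$.*

**Remark.** The construction uses no measurement feedback or error correction. Its wiring is independent of $f$, and the table enters only through single-site phase gates. For $k=O(n)$, it keeps constant fidelity at a noise rate $n^{-1-o(1)}$, whereas the bucket-brigade guarantee requires $p=O(n^{-2})$.

### 3.1 FRAMEWORK

For $I\subseteq[n]$, a *unary register* $U_I$ has one site for each string in $\{0,1\}^I$. It *holds* $y$ if site $y$ is its only excited site. It is *empty* if none is excited. A unary register contributes at most one unit of exposure per round, regardless of $|I|$. We use two kinds of passive layers.

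**Walsh layers.** For a coordinate $i$, pair the sites of $U_{[n]}$ whose labels differ only in that coordinate. On each pair, apply a Hadamard gate on $\mathrm{span}\{|10\rangle,|01\rangle\}$ and fix $|00\rangle$ and $|11\rangle$. Doing this for every $i$ applies $H^{\otimes n}$ to the label in $n$ rounds. This is the familiar single-photon encoding Cerf et al. (1998).

**Moves.** Let $J$ be obtained from $I$ by deleting one coordinate. For every $w\in\{0,1\}^J$, add the two sites of $U_I$ that extend $w$ to site $w$ of $U_J$, modulo two. This takes one round. If $U_I$ holds $y$, the move toggles $U_J$ between being empty and holding $y_J$.

A chain of moves extracts part of a label but leaves a trail of excitations. We erase the trail as we go, using the pebbling strategy of Bennett (1989). We split the label into halves, as in unary-to-binary conversion Sun et al. (2023), and repeat until only single bits remain. Call this procedure Spread. Appendix B shows that it extracts all $n$ bits with total exposure $n^{1+o(1)}$.

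### 3.2 QUERY PROCESS

Spread copies information out of a unary register, whereas a query must put the address into one. Phase kickback reverses the direction, as in the algorithm of Bernstein & Vazirani (1997).

Define Dot as follows. Run Spread, apply a controlled-$Z$ between each address qubit $x_i$ and site $1$ of $U_{\{i\}}$, and run Spread backward. If $U_{[n]}$ holds $y$, this applies $(-1)^{x\cdot y}$.

---

**Algorithm 1** Phase query to $g:\{0,1\}^n\to\{0,1\}$.

1. **Input:** address $|x\rangle$ in the processor.
2. Actively flip site $0^n$ of $U_{[n]}$.
3. Apply the Walsh layers, Dot, and the Walsh layers. Now $U_{[n]}$ holds $x$.
4. Apply $Z^{g(y)}$ to each site $y$ of $U_{[n]}$.
5. Repeat step 3. Now $U_{[n]}$ holds $0^n$.
6. Actively flip site $0^n$, then passively reset every site to the vacuum.
7. **Output:** $(-1)^{g(x)}|x\rangle$.

---

The extension to $k$-bit words and the proof of Theorem 3.1 are given in Appendix B.

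## 4 OPTIMALITY

### 4.1 LOWER BOUND

For one-bit words, a query and $n+1$ further active operations prepare

$$|\psi_f\rangle=N^{-1/2}\sum_x(-1)^{f(x)}|x\rangle. \tag{4}$$

Our lower bound applies even to this easier task.

The *gate graph* has one vertex for each passive gate, including identity gates on idle sites. Two gates are adjacent if they lie in consecutive layers and share a site. Let $\mathcal V(R)$ bound the size of every ball of radius $R$, for every table. The degree is at most six, so $\mathcal V(R)=7^R$ is always valid.

**Theorem 4.1 (Cost of any clocked passive qRAM)** *Let the processor start with an arbitrary table-dependent state on $S\ge0$ qubits, and all other qubits in $|0\rangle$. Suppose that for every $f:\{0,1\}^n\to\{0,1\}$, a protocol as in Definition 2.1 prepares $|\psi_f\rangle^{\otimes(S+1)}$ in a fixed output register, with fidelity at least $F>0$ and cost at most $W$. Then*

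$$N\le C\,n\,(S+1)\,WF^{-3}\,\mathcal V(3r+1),\qquad r=\left\lceil\frac4p\ln\frac{8W}{F}\right\rceil, \tag{5}$$

*where $C$ depends only on the site dimension. In particular:*

*(a) For arbitrary wiring and all sufficiently large $N$,*

$$\frac{(S+1)W}{F}\ge\frac18N^{p/30}.$$

*(b) If the sites are distinct points of $\mathbb Z^D$, with $D$ fixed, and passive gates have bounded diameter, then*

$$(S+1)W=\Omega\big(F^3p^{D+1}N/n^{D+2}\big).$$

**Remark.** The case $S=0$ concerns one query without quantum advice. At fixed $p$, a device of cost $\mathrm{poly}(n)$ then has fidelity at most $N^{-\Omega(p)}$. It therefore cannot supply the inverse-polynomial fidelity needed for efficient distillation in Dalzell et al. (2025). The case $S>0$ shows that reusing $\mathrm{poly}(n)$ table-dependent qubits across consecutive queries does not avoid the bound. The proof is in Appendix C.

### 4.2 COST AT HIGH FIDELITY

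Above the threshold, Algorithm 1 succeeds only rarely. The distillation–teleportation method of Dalzell et al. (2025) converts those rare successes into a reliable query.

**Theorem 4.2 (Reliable queries above the threshold)** *For $p\le1/2$, $0<\epsilon<1/2$ and one-bit words, there is a qRAM as in Definition 2.1 with $2^{O(n^2)}$ sites, no quantum advice, fidelity at least $1-\epsilon$, and cost*

$$\mathrm{poly}(n,1/\epsilon)\,\exp\big(pn\,2^{O(\sqrt{\log n})}\big).$$

**Corollary 4.3 (Noise threshold)** *Let $W^*$ be the least cost of a qRAM with one-bit words, fidelity $0.99$ and no quantum advice, with no restriction on device size. For $p\le1/2$,*

$$\frac{pn}{30}-O(\log n)\le\log_2W^*\le pn\,2^{O(\sqrt{\log n})}+O(\log n). \tag{6}$$

*Thus cost $\mathrm{poly}(n)$ requires $p=O(\log n/n)$, and it is attained with $N^{1+o(1)}$ sites at a rate $p=n^{-1-o(1)}$. For $p=n^{-\alpha}$ with fixed $0<\alpha<1$, we have $W^*=\exp(n^{1-\alpha+o(1)})$.*

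Both statements are proved in Appendix D.

## 5 CONCLUSION

We have determined the noise threshold of clocked passive qRAM under loss and dephasing, up to a factor $(\log N)^{o(1)}$. The quadratic infidelity law used to assess the QViT can be improved to a nearly linear one. In this model, error correction and reuse of measurement results cannot raise the threshold much further. Algorithms that rely on polylogarithmic-cost access to arbitrary tables need components that improve as the dataset grows. Improvement at an almost logarithmic rate is enough to keep the query fidelity constant.

## 6 LIMITATIONS

The construction uses long-range wiring, and it assumes that noise does not excite the vacuum. The bucket brigade tolerates such heating Hann et al. (2021), whereas our device has no such protection. The lower bound does rule out a constant threshold for any larger noise class that contains phase damping.

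We do not treat continuous-time Hamiltonian devices or devices that start outside the vacuum. Theorem 4.1 also gives no useful bound for a processor that stores a sufficiently large table-dependent state.

Finally, the results are asymptotic. We claim no practical gain at $n=30$. The factor $2^{O(\sqrt{\log n})}$ also leaves open the exact exponent of the cost at constant $p$.

## REFERENCES

Anonymous. Measurement information multiple-reuse allows deeper quantum transformer. Manuscript.

C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.

E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.* 26, 1997.

N. J. Cerf, C. Adami, and P. G. Kwiat. Optical simulation of quantum logic. *Phys. Rev. A* 57, R1477, 1998.

Z.-Y. Chen et al. Efficient and error-resilient data access protocols for a limited-sized quantum random access memory. arXiv:2303.05207, 2023.

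A. M. Dalzell et al. A distillation-teleportation protocol for fault-tolerant QRAM. arXiv:2505.20265, 2025.

V. Giovannetti, S. Lloyd, and L. Maccone. Quantum random access memory. *Phys. Rev. Lett.* 100, 160501, 2008.

C. T. Hann, G. Lee, S. M. Girvin, and L. Jiang. Resilience of quantum random access memory to generic noise. *PRX Quantum* 2, 020311, 2021.

S. Jain, A. M. Dalzell, and C. T. Hann. Scalable passive QRAM. arXiv:2610.03700, 2026.

S. Jaques and A. G. Rattew. QRAM: A survey and critique. arXiv:2305.10310, 2023.

S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder. Hamiltonian simulation with optimal sample complexity. *npj Quantum Inf.* 3, 13, 2017.

S. Lloyd, M. Mohseni, and P. Rebentrost. Quantum principal component analysis. *Nature Phys.* 10, 631, 2014.

X. Sun, G. Tian, S. Yang, P. Yuan, and S. Zhang. Asymptotically optimal circuit depth for quantum state preparation and general unitary synthesis. *IEEE Trans. CAD* 42, 2023.

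Y. Wang, Y. Alexeev, L. Jiang, F. T. Chong, and J. Liu. Fundamental causal bounds of quantum random access memories. *npj Quantum Inf.* 10, 71, 2024.

## A SYMBOLS

| Notation | Meaning |
|---|---|
| $n,\ N,\ k$ | Address length, number of words, word length |
| $p$ | Noise rate per excited site per round |
| $\hat e_v,\ \hat E$ | Excitation of site $v$, total excitation number |
| $\nu_t$ | Expectation of $\hat E$ after round $t$; zero for $t\le0$ |
| $T,\ W,\ F$ | Number of rounds, cost, fidelity |
| $S$ | Number of table-dependent qubits supplied initially |
| $\mathcal V(R)$ | Bound on ball size in the gate graph |

## B IMPLEMENTATION DETAILS AND PROOF OF THEOREM 3.1

Put $h=\lceil\sqrt{\log_2n}\rceil$ and $b=2^h$, so that $b^h\ge n$. Sections B.1 and B.2 describe the noiseless evolution.

### B.1 ERASING THE TRAIL

Consider a chain of registers $U_{I_0},\ldots,U_{I_\ell}$, where each index set is obtained from the previous one by deleting a coordinate.

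**Lemma B.1** *(Bennett's pebbling strategy) Let $\ell\le b^j$. Suppose that the first register holds $y$ and the interior registers are empty. A fixed sequence of at most $2^j\ell$ moves toggles the last register between being empty and holding $y_{I_\ell}$, and restores all other registers. At most $jb$ interior registers are occupied at any time.*

**Proof** For $j=0$, use one move. For $j>0$, cut the chain into at most $b$ pieces of length at most $b^{j-1}$. Recursively toggle their endpoints in forward order. Then toggle all endpoints except the last in reverse order.

Each piece is processed at most twice, giving at most $2\cdot2^{j-1}\ell$ moves. The occupied interior registers comprise at most $b-1$ cut points and at most $(j-1)b$ registers inside the current piece. ∎

### B.2 THE SPREAD PROCEDURE

**Lemma B.2** *Suppose that $U_{[n]}$ holds $y$ and all other registers are empty. A fixed sequence of layers of moves makes each $U_{\{i\}}$ hold $y_i$. It uses $O(N)$ sites, $O(n\log n)$ registers and $O(2^hn)$ rounds. Its exposure is $O(h4^hn\log n)$. The set of occupied registers at each time is independent of $y$.*

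**Proof** Form the balanced binary tree of intervals with root $[n]$ and singleton leaves. Give each interval a unary register. Give each tree edge its own chain of intermediate registers. The two chains below an interval $I$ have total length $|I|$.

In stage $j$, for $0\le j<\lceil\log_2n\rceil$, process all non-leaf intervals at depth $j$ in parallel. For each, apply Lemma B.1 with recursion depth $h$ to one child and then to the other.

There are at most $2^j$ such intervals, each of length at most $2n/2^j$. The stage therefore lasts at most $2^{h+1}n/2^j$ rounds. During it, at most $2^{j+2}$ tree registers and $2^jhb$ interior registers are occupied. Its exposure is at most

$$2^{h+1}n\,(4+hb).$$

Summing over stages gives the round and exposure bounds.

Each tree level uses $O(n)$ registers. The chains below $I$ contain $O(2^{|I|})$ sites, so the total is $O(N+n2^{\lceil n/2\rceil})=O(N)$. The toggling schedule does not depend on $y$. ∎

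### B.3 PROOF OF THEOREM 3.1

**Proof** *1. Correctness.* Every layer of moves is its own inverse, so Dot restores all auxiliary registers. The identity

$$H^{\otimes n}\Big(\sum_y(-1)^{x\cdot y}|y\rangle\langle y|\Big)H^{\otimes n}|w\rangle=|w\oplus x\rangle$$

proves the claims in steps 3 and 5 of Algorithm 1. Step 4 supplies $(-1)^{g(x)}$.

*2. Noise.* In the noiseless run, the number $m_t$ of excitations after round $t$ has a definite value independent of the input. There are four runs of Spread, forward or backward, and $4n$ Walsh layers. Hence

$$X_0:=\sum_tm_t=n\,2^{O(\sqrt{\log n})}.$$

Consider the branch in which the noise applies $(1-p)^{\hat e_v/2}$ at every site in every round. In round $t$, this multiplies the ideal state by the scalar $(1-p)^{m_t/2}$. The branch therefore implements the exact phase query with probability $(1-p)^{X_0}$, for every input. The remaining branches sum to a channel multiplied by $1-(1-p)^{X_0}$.

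*3. Cost, including faulty branches.* Expand any branch into histories in the occupation basis. Noise creates no excitations, and $U_{[n]}$ is never the target of a move. Until the final reset round, it therefore contains at most one excitation. During each Dot, that excitation stays at one site or disappears.

Let $y$ and $y'$ be its positions in the two calls to Dot, when present. By induction over the moves, any other register $U_J$ can be excited only at $y_J$ and $y'_J$. Thus there are always $O(n\log n)$ excitations. There are $O(n)$ active operations and $O(2^hn)$ rounds, so the cost is $n^{2+o(1)}$.

*4. Words.* Split the output into blocks of at most $\kappa=\lceil n/\log_2n\rceil$ bits. For a block $f_j$, use Algorithm 1 on at most $n+\kappa\le2n$ address bits with

$$g(x,z)=z\cdot f_j(x).$$

Conjugating by Hadamard gates on $z$ gives $O_{f_j}$.

Run the blocks consecutively on the same $O(2^{n+\kappa})=N^{1+o(1)}$ sites. There are at most $1+k\log_2n/n$ blocks. Rounds, exposures and costs add, and the success probabilities multiply. Taking $X$ to bound both the total exposure and the number of rounds proves the theorem. ∎

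## C PROOF OF THEOREM 4.1

### C.1 THE MEASUREMENT RECORD

A channel that fixes the vacuum has a Kraus representation in which one operator fixes the vacuum vector and all others annihilate it. Indeed, every Kraus operator maps the vacuum to a multiple of itself, and we can rotate the Kraus basis.

For a passive gate $g$, call the distinguished operator $G_g$. Write $\hat e_g$ for the number of excitations on its sites. Combine the gate with the noise that follows it, and regard the Kraus label as a measurement outcome. The *silent* outcome has operator

$$z_0^{\hat e_g}G_g,\qquad z_0=\sqrt{1-p}. \tag{7}$$

Every other outcome is a *click*, and its operator annihilates the vacuum. Recording these outcomes does not change the protocol's average output.

A gate is *marked* if it clicks, or if an active operation touches one of its sites in the same round.

Let $a_t$ be the number of active operations in round $t$. Each raises the expected excitation number by at most three. A gate clicks with probability at most its expected number of input excitations. So the expected number of clicks in round $t$ is at most $\nu_{t-1}+3\mathbb Ea_t$. Active operations mark at most $3a_t$ further gates. Therefore

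$$\mathbb E[\text{marked gates}+\text{active operations}]\le7W. \tag{8}$$

### C.2 THE RECORD LOCATES THE EXCITATIONS

Fix an integer $r\ge1$. Let $g(v,t)$ be the gate containing site $v$ in round $t$. Call $v$ *covered at time $t$* if some gate from a round at most $t$ is marked and lies within distance $3r$ of $g(v,t)$.

Let $\epsilon_t$ be the probability that measuring all sites after round $t$ would find an uncovered excitation.

**Lemma C.1** *(Localization) For every $t$,*

$$\epsilon_t\le(1-p)^{r/2}\sqrt{\nu_t\nu_{t-r}}.$$

A union bound over sites would lose the volume of a light cone, which can be exponential in $r$. We avoid this loss by continuing the damping parameter $z_0$ to the complex unit circle.

**Proof** First suppose $t\ge r$. Consider the window of rounds $t-r+1,\ldots,t$, and let $\rho$ be the average state just before it.

*1. A weighted count.* Let $\mathrm{Fut}(u)$ be the set of sites reachable at the end of the window from site $u$ at its beginning, following passive gates forward in time. Define

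$$B_v=\bigcup_{u:\,v\in\mathrm{Fut}(u)}\mathrm{Fut}(u),\qquad \Lambda_v=\frac{\hat e_v}{\sum_{w\in B_v}\hat e_w},\qquad \Lambda=\sum_v\Lambda_v,$$

with $0/0=0$. Let $C_v$ be the set of gates in the backward light cone of $B_v$ within the window. Each lies within distance $3r$ of $g(v,t)$.

If $v\in\mathrm{Fut}(u)$, then $B_v\supseteq\mathrm{Fut}(u)$. Consequently,

$$\sum_{v\in\mathrm{Fut}(u)}\Lambda_v\le I. \tag{9}$$

*2. Silent evolution.* For $z\in\mathbb C$, let $D_v(z)$ be the time-ordered product of $z^{\hat e_g}G_g$ over $g\in C_v$. We claim that in the actual protocol,

$$\mathbb E\big[\mathbf 1(C_v\text{ unmarked})\,\Lambda_v\big]\le\mathrm{tr}\big[\Lambda_vD_v(z_0)\rho D_v(z_0)^\dagger\big]. \tag{10}$$

The set $C_v$ is closed under taking predecessors within the window. On a branch where it is unmarked, every other operation on a site comes after all gates of $C_v$ on that site. The branch operator thus factors as $K'D_v(z_0)$, where $K'$ does not act on $B_v$.

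For each fixed earlier record, the operators $K'$ are branches of the adaptive process obtained by deleting $C_v$. Hence $\sum K'^\dagger K'\le I$. Summing over branches and averaging over the earlier record proves (10).

*3. The unit circle.* For $|z|=1$, let $\mathcal E_z$ be the channel formed by all passive gates in the window, each followed by the unitary $z^{\hat e_g}$. Omit the noise and active operations. Gates outside $C_v$ do not affect $\Lambda_v$, and $D_v(z)$ is one Kraus operator of the remaining gates. Thus

$$\mathrm{tr}\big[\Lambda_vD_v(z)\rho D_v(z)^\dagger\big]\le\mathrm{tr}[\Lambda_v\mathcal E_z(\rho)]. \tag{11}$$

Every Kraus operator of $\mathcal E_z$ maps a configuration excited at $u_1,\ldots,u_m$ into the span of configurations excited within $\bigcup_i\mathrm{Fut}(u_i)$. By (9), these satisfy $\Lambda\le m$.

Write $\Pi[\cdot]$ for a spectral projector. The operator $\mathcal E_z^\dagger(\Pi[\Lambda>m])$ lies between $0$ and $I$, and it annihilates the subspace $\hat E\le m$. It is therefore at most $\Pi[\hat E>m]$. Summing over integers $m\ge0$ gives

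$$\mathcal E_z^\dagger(\Lambda)\le\hat E. \tag{12}$$

*4. Maximum principle.* Define the matrix-valued polynomial

$$\Phi(z)=\bigoplus_v\Lambda_v^{1/2}D_v(z)\rho^{1/2}.$$

By (11) and (12), its Frobenius norm satisfies $\|\Phi(z)\|_F^2\le\nu_{t-r}$ for $|z|=1$.

Expand $\Lambda_v^{1/2}D_v(z)$ into occupation-basis histories. In each contributing history, $v$ is excited at the end. A gate with an excited output must have an excited input. Tracing backward, each of the $r$ layers contains a gate of $C_v$ with an excited output. Hence $\Phi(z)$ is divisible by $z^r$. The maximum principle for $\Phi(z)/z^r$ gives

$$\|\Phi(z_0)\|_F^2\le(1-p)^r\nu_{t-r}. \tag{13}$$

*5. Conclusion.* Let $E$ be the measured excitation number after round $t$. Let $Y$ be the measured value of $\sum_v\mathbf 1(C_v\text{ unmarked})\Lambda_v$. Equations (10) and (13) give $\mathbb EY\le(1-p)^r\nu_{t-r}$.

An uncovered excitation implies $EY\ge1$. By Cauchy–Schwarz,

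$$\epsilon_t\le\mathbb E\sqrt{EY}\le\sqrt{\nu_t\,(1-p)^r\nu_{t-r}}.$$

For $t<r$, apply the same argument to the window $1,\ldots,t$. Since $\nu_0=0$, it gives $\epsilon_t=0$. ∎

### C.3 SHORT ADAPTIVE CIRCUITS

An *elementary instrument* acts on at most three systems of constant dimension. It has a bounded number of outcomes, with one Kraus operator for each. Active operations and the recorded gates of Section C.1 have this form.

The next lemma extends the usual counting bound for qRAM circuits to adaptive circuits with advice.

**Lemma C.2** *Let $q=S+1$, $G\ge1$ and $0<\eta\le1$. Suppose that for every $f$, an adaptive sequence of at most $G$ elementary instruments prepares $|\psi_f\rangle^{\otimes q}$ in a fixed register with fidelity at least $\eta$. Initially, $S$ qubits hold a state $\tau_f$ and all other systems are in $|0\rangle$. Then $N=O(nqG/\eta^2)$.*

**Proof** We may assume $G,q,1/\eta\le N$, since otherwise the conclusion is immediate.

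Represent each instrument by an isometry that writes its outcome. Round it to a fixed net of operator-norm accuracy $\eta/(2G)$ and size $(2G/\eta)^{O(1)}$. Keep the same adaptive decision rule. A hybrid argument changes the purified output by at most $\eta/2$, so the fidelity remains at least $\eta/2$.

A transcript lists the rounded instruments, the systems they act on, and their outcomes. Name the advice and output qubits in advance, and name other systems in order of first use. Each transcript entry takes $O(n)$ bits. There are thus at most $2^s$ transcripts across all tables, for an even integer $s=O(nG)$.

Replace $\tau_f$ by the maximally mixed state. Conditional on a transcript, the output is now independent of $f$. Let $\Sigma$ be the set of these conditional states. Since $\tau_f\le I$, for every $f$ we have

$$\eta/2\le2^S\max_{\sigma\in\Sigma}\mathrm{tr}(\sigma\psi_f^{\otimes q}),\qquad\psi_f=|\psi_f\rangle\langle\psi_f|. \tag{14}$$

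Choose $f$ uniformly, and let $m$ be even. The entry of $\mathbb E_f\psi_f^{\otimes m}$ indexed by two address tuples equals $N^{-m}$ if every address has the same multiplicity modulo two in both tuples. Otherwise it is zero. The operator norm is therefore the largest probability of a parity pattern among $m$ uniform addresses. By Fourier inversion and the moment bound for independent signs, this is at most

$$\mathbb E_f\Big(\frac1N\sum_x(-1)^{f(x)}\Big)^m\le(m/N)^{m/2}.$$

Taking $m=qs$ gives

$$\mathbb E_f\max_{\sigma\in\Sigma}\mathrm{tr}(\sigma\psi_f^{\otimes q})\le\Big(\sum_{\sigma\in\Sigma}\mathrm{tr}\big[\sigma^{\otimes s}\,\mathbb E_f\psi_f^{\otimes qs}\big]\Big)^{1/s}\le2(qs/N)^{q/2}.$$

With (14), this yields $\eta/2\le(4qs/N)^{q/2}$. Either $N\le4qs$, or the right side is at most $\sqrt{4qs/N}$. In both cases, $N\le16qs/\eta^2$. ∎

### C.4 COMPLETING THE PROOF

**Proof** *1. A lazy simulation.* Take $r$ as in (5). Consider a simulator that keeps the full record and performs the active operations as usual. In round $t+1$, it executes a passive gate and its noise only if one of the gate's sites was covered at time $t$, or has just been touched actively. It skips every other gate and records it as silent.

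Purify both processes, keeping the record coherently. Their isometries for round $t+1$ agree whenever all uncovered sites are in the vacuum. On the actual state after round $t$, their outputs therefore differ by at most $2\sqrt{\epsilon_t}$.

Lemma C.1 and Cauchy–Schwarz give $\sum_t\epsilon_t\le W(1-p)^{r/2}$. Telescoping over the actual intermediate states, the final states differ by at most

$$2\sum_{t<T}\sqrt{\epsilon_t}\le2\sqrt{TW}\,(1-p)^{r/4}\le2We^{-pr/4}\le F/4. \tag{15}$$

*2. Its length.* Let $M=\lceil28W/F\rceil$. By (8), the actual number of marked gates and active operations exceeds $M$ with probability at most $F/4$.

Consider the event that this number is at most $M$ and that the output passes the test $\psi_f^{\otimes(S+1)}$. It has probability at least $3F/4$ in the actual process. By (15), it has probability at least $F/2$ in the simulation.

Every executed gate lies within distance $3r+1$ of a marked gate. On this event, the simulator thus uses at most $G=M\mathcal V(3r+1)$ instruments. Stop it after $G$ instruments. Its fidelity is still at least $F/2$, so Lemma C.2 proves (5).

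*3. Arbitrary wiring.* Since $12\ln7<24$, we can take

$$\mathcal V(3r+1)\le7^4(8W/F)^{24/p}.$$

Equation (5) then gives

$$N\le C'n\big(8(S+1)W/F\big)^{27/p}.$$

For large $N$, we have $N/(C'n)\ge N^{0.9}$, which proves (a).

*4. Lattices.* Here we can take $\mathcal V(R)=O(R^{D+1})$. If $W/F>N$, part (b) is immediate. Otherwise $r=O(n/p)$, and (5) proves (b). ∎

## D PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

The sequence of twirling, distillation and teleportation below is due to Dalzell et al. (2025). We verify it for our device.

We use one published result. Given $O(\tau^2/\delta)$ copies of an $n$-qubit state $\rho$, with $\tau\ge1$, one can implement controlled-$e^{-i\rho\tau}$ to diamond error $\delta$, using $O(n)$ gates per copy Lloyd et al. (2014); Kimmel et al. (2017).

**Proof of Theorem 4.2** A one-bit query reduces to a phase query with one more address bit, so it suffices to treat phase queries. Put $F_0=(1-p)^{X_0}$, with $X_0$ from Appendix B. If $F_0<8/N$, use an ordinary processor circuit with $O(nN)=O(n/F_0)$ gates. Assume from now on that $F_0\ge8/N$.

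*1. Twirling.* Algorithm 1 uses the address only as a control. At most one excitation meets the table-dependent layer. Its purified noisy action thus has the form

$$|x\rangle\mapsto|x\rangle\Big(|\phi_{x,\bot}\rangle+\sum_y(-1)^{g(y)}|\phi_{x,y}\rangle\Big),$$

where the vectors $\phi$ are independent of $g$.

Choose a four-wise independent uniform Boolean function $u$, such as the trace of a random polynomial of degree at most three over $\mathbb F_{2^n}$. Also choose a uniform permutation $\pi(x)=ax+c$ with $a\ne0$. Run the device on $|+\rangle^{\otimes n}$ with table $(g\oplus u)\circ\pi$. In the processor, apply $\pi$ and then the phase $(-1)^{u(x)}$.

Consider an output matrix entry $(x,x')$ with $x\ne x'$. Averaging over $u$ retains only the terms indexed by $y,y'$ with $\{\pi(y),\pi(y')\}=\{x,x'\}$. Each has the sign $(-1)^{g(x)+g(x')}$. Averaging over $\pi$ makes the remaining coefficient independent of the pair. The diagonal entries equal $1/N$. The output is therefore

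$$\rho_g=\lambda|\psi_g\rangle\langle\psi_g|+(1-\lambda)I/N$$

for a real $\lambda$. By Appendix B.3, its eigenvalue on $|\psi_g\rangle$ is at least $F_0$. Every other eigenvalue is at most $1/(N-1)\le F_0/4$.

*2. Distillation.* Phase estimation of $e^{-i\rho_g}$ with resolution $F_0/8$ distinguishes these two eigenspaces. By the cited result, it implements their projective measurement to error $\delta$ with $\mathrm{poly}(1/F_0,1/\delta)$ copies.

Apply this measurement to $m=\lceil F_0^{-1}\ln(2n/\epsilon)\rceil$ fresh copies, with $\delta=\epsilon/(2nm)$. Keep the first copy accepted. The result is within trace distance $\epsilon/n$ of $|\psi_g\rangle$.

*3. Teleportation.* Add the address $x$ bitwise into $|\psi_g\rangle$ and measure that register. The outcome $w$ is uniform, and the address receives the phase $(-1)^{g(x\oplus w)}$. What remains is a phase query to

$$g'(x)=g(x)\oplus g(x\oplus w).$$

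Unless $g$ is constant, $g'$ has smaller degree over $\mathbb F_2$. After $n$ repetitions, only a global phase remains. The total error is at most $\epsilon$.

*4. Resources.* Each table used is determined by the original table, at most $n$ outcomes, and the choices of $u$ and $\pi$. There are $2^{O(n^2)}$ possibilities. Include one device for each, and let every device repeat its passive layers periodically. The controller activates only the required device. The others stay in the vacuum and contribute no cost.

The total cost is $\mathrm{poly}(n,1/\epsilon,1/F_0)$. Since $1/F_0\le e^{2pX_0}$ for $p\le1/2$, the theorem follows. ∎

**Proof of Corollary 4.3** A query of cost $W$ prepares (4) at cost at most $W+n+1\le(n+2)W$. Theorem 4.1(a), with $S=0$, gives the lower bound in (6). Theorem 4.2 gives the upper bound. Theorem 3.1 gives fidelity at least $0.99$ with $N^{1+o(1)}$ sites whenever $p\le1/(100X)$. The remaining statements follow by substituting into (6). ∎
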